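# Multivariate Local Polynomial Derivative Estimators: Kernel Choice and Leading Bias for Bandwidth Matrices of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Must the bias of a local polynomial derivative estimator vanish when the smoothing window shrinks to a point? With two or more regressors it need not. Among bounded, nonnegative, mean-zero kernels with compact connected support, we find those for which, under a locally uniform design, all derivative estimators of a $p$th-order fit have vanishing bias along every vanishing sequence of positive definite bandwidth matrices. They are the elliptical kernels when $p=1$, and the beta kernels $c(1-u^\top Au)_+^\gamma$ when $p\ge2$. For diagonal bandwidths we give a necessary and sufficient condition, which product kernels satisfy. For beta kernels we obtain the interior leading bias of every derivative in closed form, with no restriction on the condition number of the bandwidth matrix. This requires a smooth regression function and a design density with at least as many derivatives as are being estimated, and the latter number cannot be lowered. The kernel can also change the rate of convergence. For a second derivative of an additive function, the best worst-case asymptotic mean squared error is polynomially smaller with the spherical Epanechnikov kernel than with the tricube kernel.

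**Keywords** Bandwidth matrix; Derivative estimation; Leading bias; Local polynomial method; Orthogonal polynomials.

**JEL Classification** C14.

## 1. INTRODUCTION

A local polynomial fit estimates a regression function together with its partial derivatives. Ruppert and Wand (1994) analyzed multivariate fits with a full bandwidth matrix of bounded condition number. Lu (1996) treated the derivatives obtained from local linear and local quadratic fits, and Masry (1996) treated all orders with a common bandwidth. Gu et al. (2015) found the leading bias of every coefficient for product kernels with bandwidths $h_1,\dots,h_d$, and left nondiagonal matrices open. Sawada et al. (2026) extended their expansion to nonproduct kernels, still with diagonal matrices.

The expansion of Gu et al. concerns the rescaled coefficient $h^kD^km(x)/k!$, and its remainder is $o(\max_lh_l^{p+2})$. To recover the derivative one divides by $h^k=h_1^{k_1}\cdots h_d^{k_d}$. When the bandwidths have different orders, the resulting bound need not tend to zero. Yet their explicit local linear formulas never have a bandwidth left in a denominator. At a corner of the support, for instance, the bias of the first slope has no term $h_2^2h_1^{-1}\partial^2m/\partial x_2^2$ (their Section 4.2). We ask whether this cancellation is a general law, and if not, which kernels produce it. Very elongated windows are used deliberately, for example in the dimension reduction method of Hristache et al. (2001).

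This article answers the question at interior points, for bounded nonnegative kernels with compact connected support.

1. For diagonal bandwidths, the cancellation holds for all derivatives exactly when the orthogonal polynomials of the kernel along coordinate lines satisfy an algebraic condition (Theorem 1).
2. For full matrices and mean-zero kernels, it holds exactly for elliptical kernels if $p=1$, and exactly for beta kernels if $p\ge2$ (Theorem 2). Thus the product Epanechnikov kernel fails with full matrices. The tricube kernel of loess (Cleveland and Devlin, 1988) fails for second derivatives even with diagonal ones.
3. When it holds and the model is smooth enough, the bias expansion has a remainder free of bandwidth ratios (Theorem 3). For beta kernels this gives the leading bias for nondiagonal matrices in closed form (Corollary 1). The smoothness required of the design density is sharp (Theorem 4).
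4. In an additive model, the cancellation changes the best attainable rate for a second derivative (Theorem 5).

Several ingredients are known. For beta weights, differentiation intertwines the polynomial projections for exponents $\gamma$ and $\gamma+1$ (Figueroa, 2017, Proposition 3.2), which implies the cancellation for these kernels under a uniform design. Their monic orthogonal polynomials are classical (Dunkl and Xu, 2014, Section 5.2). The step from linear conditional means to elliptical symmetry is that of Eaton (1986). The first inequality of Lemma 3 is modeled on anisotropic finite element estimates (Apel and Dobrowolski, 1992). To our knowledge, the necessity statements, the expansion for nonuniform designs without a condition-number bound, and Theorems 4 and 5 are new.

## 2. BIAS ON ELONGATED WINDOWS: TWO ILLUSTRATIVE EXAMPLES

Let $d=2$, and let the design be uniform near the evaluation point $x$. Bias means the error of the population version of the fit, defined in (3.1) below.

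### 2.1. The Local Linear Estimator: When the Kernel Is a Product

Let $K$ be the product of two copies of a symmetric kernel with moments $\mu_2,\mu_4$. Put $b=(\cos\phi,\sin\phi)^\top$, $a=(-\sin\phi,\cos\phi)^\top$ and $H=h_1bb^\top+h_2aa^\top$. The function $m(x+z)=(b\cdot z)^3$ is constant in direction $a$, but its fitted slope in that direction is

$$
\frac{h_1^3}{h_2\mu_2}\int (a\cdot u)(b\cdot u)^3K(u)\,du=\frac{3\mu_2^2-\mu_4}{4\mu_2}\,\sin(4\phi)\,\frac{h_1^3}{h_2}. \tag{2.1}
$$

For the Epanechnikov kernel the first factor is $3/70$. Unless $\sin4\phi=0$, the bias diverges when $h_2=o(h_1^3)$.

### 2.2. The Local Quadratic Estimator: When the Kernel Is Spherical

Let $K$ be spherical, $M_i=\int|u|^{2i}K$, $H=\mathrm{diag}(h_1,h_2)$ and $m(x+z)=z_2^4$. In polar coordinates, $u_2^4=|u|^4(3-4\cos2\vartheta+\cos4\vartheta)/8$. Projecting each term on the quadratics shows that the fitted value of $\partial^2m/\partial x_1^2=0$ is

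$$
\left\{\frac34\,\frac{M_3-M_1M_2}{M_2-M_1^2}-\frac{M_3}{M_2}\right\}\frac{h_2^4}{h_1^2}. \tag{2.2}
$$

The constant in braces is $-1/111$ for the kernel proportional to $(1-|u|)_+$, and about $0.0064$ for the tricube kernel, proportional to $(1-|u|^3)_+^3$. It is small, but the ratio it multiplies is unbounded. For every kernel proportional to $(1-|u|^2)_+^\gamma$, it is exactly zero.

## 3. THE MULTIVARIATE LOCAL POLYNOMIAL ESTIMATOR

Let $Y_i=m(X_i)+\sigma(X_i)\varepsilon_i$, $i=1,\dots,n$, where $X_i\in\mathbb R^d$ has density $f$. Throughout, $d\ge2$, $p\ge1$, and $x$ is fixed.

**Assumption 1.**

(a) The pairs $(X_i,\varepsilon_i)$ are i.i.d., and $\varepsilon_i$ is independent of $X_i$, with mean zero and variance one. The functions $m,f,\sigma$ are continuous near $x$, with $f(x)>0$ and $\sigma(x)>0$.

(b) $K$ is a bounded probability density, and the measure $K(u)\,du$ has compact connected support. Kernels equal almost everywhere are identified.

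(c) $H=H_n$ is nonrandom and invertible, $\|H\|\to0$ in operator norm, and $n|\det H|\to\infty$.

**Notation 1.**

(i) $\mathcal P_p$ is the space of polynomials of total degree at most $p$, and $\Pi$ is the orthogonal projection on $\mathcal P_p$ in $L^2(K)$. We write $\Pi_w$ for the projection in $L^2(K(1+w))$. Multi-indices are ordered componentwise, and $\partial_a=a\cdot\nabla$. The set $B$ is a cube centered at $0$ that contains the support of $K$.

(ii) $\mathcal D\subset\mathcal S\subset\mathcal G$ are the positive diagonal, symmetric positive definite, and invertible matrices.

(iii) $K$ is *elliptical* if $K(u)=\kappa(u^\top Au)$ with $A\in\mathcal S$, and *spherical* if $A=I$. Such a kernel is *regular* if $\kappa$ is continuous and positive on $(0,1)$ and zero on $(1,\infty)$. It is a *beta kernel* if $\kappa(s)=c(1-s)^\gamma$ on $(0,1)$ and zero on $(1,\infty)$, with $\gamma\ge0$. The spherical beta kernel is denoted by $K_\gamma$. The values $\gamma=0,1,2,3$ give the uniform, Epanechnikov, biweight and triweight kernels.

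Put $U_i=H^{-1}(X_i-x)$, and let $\hat P$ minimize $\sum_i\{Y_i-P(U_i)\}^2K(U_i)$ over $\mathcal P_p$. For $|k|\le p$, the estimator of $D^km(x)$ is

$$
\hat m_k=L_{H,k}\hat P,\qquad L_{H,k}P=D_z^k\{P(H^{-1}z)\}\big|_{z=0}.
$$

With $w(u)=f(x+Hu)/f(x)-1$, the population fit and its bias are

$$
P_H=\Pi_w[m(x+H\cdot)],\qquad \mathrm{Bias}_k=L_{H,k}P_H-D^km(x). \tag{3.1}
$$

Let $q_{H,k}\in\mathcal P_p$ represent $L_{H,k}$ on $\mathcal P_p$ in the inner product of $L^2(K)$, and set

$$
v_{n,k}^2=\frac{\sigma^2(x)}{n|\det H|f(x)}\int q_{H,k}^2K^2.
$$

Then $v_{n,k}^2=O(\|H^{-1}\|^{2|k|}/(n|\det H|))$. For diagonal $H$, it has exact order $(nh_1\cdots h_dh^{2k})^{-1}$.

**Lemma 1.** *Under Assumption 1,* $\{\hat m_k-D^km(x)-\mathrm{Bias}_k\}/v_{n,k}\xrightarrow{d}N(0,1)$.

*Proof.* Let $\varphi$ be the vector of an orthonormal basis of $\mathcal P_p$. The coefficient vector of $\hat P-P_H$ is $S_n^{-1}\tau_n$, where

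$$
S_n=\frac{\sum_i(K\varphi\varphi^\top)(U_i)}{n|\det H|}\xrightarrow{p}f(x)I,\qquad \tau_n=\frac{\sum_i(K\varphi)(U_i)\{Y_i-P_H(U_i)\}}{n|\det H|}.
$$

The part of $\tau_n$ involving $m(X_i)-P_H(U_i)$ has mean zero by the normal equations. Its variance is $o(1/(n|\det H|))$, because $\sup_B|m(x+Hu)-P_H(u)|\to0$. Lindeberg's theorem applies to the other part. Hence $(n|\det H|)^{1/2}S_n^{-1}\tau_n$ has a normal limit with the nonsingular covariance $\sigma^2(x)f(x)^{-1}\int\varphi\varphi^\top K^2$. The normalized coefficient vectors of $q_{H,k}$ lie on the unit sphere, so a subsequence argument finishes the proof. ∎

The shape of the window therefore causes no difficulty for the stochastic term, and we concentrate on the bias.

**Definition 1.** Let $r\le p$. The kernel is *$r$-stable over* a class of matrices if the following holds when $f$ is constant near $x$: for every polynomial $m$ and every $|k|=r$, $\mathrm{Bias}_k\to0$ as $\|H\|\to0$ within the class.

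**Lemma 2.** *$K$ is $r$-stable over $\mathcal D$ if and only if*

$$
D^k\Pi u^\alpha(0)=0\quad\text{whenever } |k|=r\text{ and }\alpha\not\ge k. \tag{3.2}
$$

*It is $r$-stable over $\mathcal S$ if and only if $K(R\,\cdot)$ satisfies (3.2) for every orthogonal $R$. In either case, if stability fails, there are a polynomial $m$ and matrices $H_n$ in the class, satisfying Assumption 1(c), such that under a locally uniform design*

$$
\max_{|k|=r}v_{n,k}\to0\quad\text{and}\quad\max_{|k|=r}|\hat m_k|\xrightarrow{p}\infty .
$$

*Proof.* Monomials with $|\alpha|\le p$ are reproduced and satisfy (3.2). For $m(x+z)=z^\alpha$ with $|\alpha|>p$ and diagonal $H$,

$$
\mathrm{Bias}_k=h^{\alpha-k}D^k\Pi u^\alpha(0).
$$

This tends to zero if $\alpha\ge k$. Suppose instead that $\alpha_l<k_l$ and that the last factor is nonzero. Take $h_l=t^{|\alpha|+1}$ and the other bandwidths equal to $t$. The bias is then a nonzero multiple of a negative power of $t$. With $t=n^{-\delta}$ and $\delta$ small, Assumption 1(c) holds and the variances vanish, so Lemma 1 gives the divergence.

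For $H=RDR^\top$ with $D\in\mathcal D$, the fit in the coordinates $R^\top z$ is the one with kernel $K(R\,\cdot)$ and matrix $D$. The change of coordinates mixes only derivatives of equal order. All coefficients involved are continuous in $R$, hence bounded. The claims for $\mathcal S$ follow. ∎

Fix a coordinate $l$, and write $u=(t,y)$, where $t=u_l$ and $y\in\mathbb R^{d-1}$ collects the other coordinates. Let $\Omega=\{y:\int K(t,y)\,dt>0\}$. For $y\in\Omega$, let $\pi_i(t;y)$ be the monic orthogonal polynomial of degree $i$ for the weight $K(\cdot,y)$.

**Theorem 1 (Diagonal matrices).** *Under Assumption 1(b), the following are equivalent:*

1. *$K$ is $p$-stable over $\mathcal D$.*
2. *$K$ is $r$-stable over $\mathcal D$ for all $r\le p$. That is, $\Pi u^\alpha$ always lies in the span of $\{u^\beta:\beta\le\alpha\}$.*
3. *For each $l$ and each $i\le p$, the function $\pi_i(t;y)$ agrees, for almost every $y\in\Omega$, with a polynomial of total degree $i$ in $(t,y)$.*

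We call such a kernel *degree preserving*. Product kernels are degree preserving, since their $\pi_i$ do not depend on $y$. A product kernel truncated to an orthant is still a product, which explains the missing boundary terms noted in Section 1.

The kernels $K_\gamma$ are also degree preserving, for every $p$. Indeed, $\pi_i(t;y)=\rho^iC_i(t/\rho)$, where $\rho^2=1-|y|^2$ and $C_i$ is the monic orthogonal polynomial for $(1-t^2)^\gamma$. By the parity of $C_i$, only even powers of $\rho$ occur.

**Theorem 2 (Full matrices).** *Let Assumption 1(b) hold, with $\int uK(u)\,du=0$.*

1. *For $p=1$, $K$ is $1$-stable over $\mathcal S$ if and only if it is elliptical.*
2. *For $p\ge2$, $K$ is $p$-stable over $\mathcal S$ if and only if it is a beta kernel. Beta kernels are $r$-stable over $\mathcal G$ for all $r\le p$.*
3. *Let $2\le r\le p$. A regular elliptical kernel is $r$-stable over $\mathcal S$ if and only if it is a beta kernel. For a spherical kernel, $\mathcal S$ may be replaced by $\mathcal D$ in this statement.*

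Both theorems are proved in the Appendix. A box cannot be the support of an elliptical kernel, so no product kernel covered by Theorem 2 is $p$-stable over $\mathcal S$. By part 3, the tricube kernel fails for every derivative order $r\ge2$, however large $p$ is.

## 4. LEADING BIASES WITHOUT A RESTRICTION ON THE WINDOW SHAPE

### 4.1. The Leading Bias: When the Design Is Smooth

We now allow a general design. Fix $k$ with $|k|\le p$. For $\theta\in(0,\infty)^d$ and $g\in C^{|k|}(B)$, define

$$
\|g\|_\theta=\sum_{\beta\le k}\frac{\theta^\beta}{\beta!}\sup_B|D^\beta g|.
$$

By Leibniz's rule, $\|g_1g_2\|_\theta\le\|g_1\|_\theta\|g_2\|_\theta$.

**Lemma 3.** *Suppose that $K$ is degree preserving, or that $k=0$. There is $C\ge1$, independent of $\theta$, such that $\|\Pi g\|_\theta\le C\|g\|_\theta$. If $\|w\|_\theta\le1/(2C)$, then*

$$
\|\Pi_wg\|_\theta\le3C\|g\|_\theta,\qquad \|\Pi_wg-\Pi g\|_\theta\le4C^2\|w\|_\theta\|g\|_\theta,
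$$

$$
\|\Pi_wg-\Pi g-\Pi\{w(g-\Pi g)\}\|_\theta\le4C^3\|w\|_\theta^2\|g\|_\theta .
$$

*Proof.* Let $g$ be a polynomial, and let $g_0$ be the sum of its terms divisible by $u^\beta$. Theorem 1 gives $D^\beta\Pi g=D^\beta\Pi g_0$; this is trivial for $\beta=0$. Also $g_0$ is an iterated integral of $D^\beta g$ from the coordinate hyperplanes. Since $\mathcal P_p$ is finite dimensional,

$$
\sup_B|D^\beta\Pi g|\le C'\sup_B|g_0|\le C\sup_B|D^\beta g|.
$$

This extends to $C^{|k|}(B)$ by density, and summing over $\beta$ gives the first bound.

The normal equations for $E=\Pi_wg$ read $E=\Pi g+\Pi\{w(g-E)\}$. Thus

$$
\|E\|_\theta\le(C+\tfrac12)\|g\|_\theta+\tfrac12\|E\|_\theta,
$$

which gives the second bound. Substituting back gives the other two. ∎

Put $\psi=\nabla f(x)/f(x)$ and $\ell(u)=\psi^\top Hu$. Let $Q_\nu(u)$ be the term of degree $\nu$ in the Taylor expansion of $m(x+Hu)$.

**Theorem 3.** *Let Assumption 1 hold, and let $r=|k|\le p$. Suppose either that $K$ is degree preserving and $H\in\mathcal D$, or that $K=K_\gamma$ and $H\in\mathcal G$.*

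1. *If $m\in C^{p+1}$ and $f\in C^r$ near $x$, then*
$$
\mathrm{Bias}_k=L_{H,k}\Pi Q_{p+1}+o(\|H\|^{p+1-r})=O(\|H\|^{p+1-r}).
$$
*In particular, $\hat m_k$ is consistent whenever $v_{n,k}\to0$.*

2. *If $m\in C^{p+2}$ and $f\in C^{\max(r,1)}$ near $x$, then*
$$
\mathrm{Bias}_k=L_{H,k}\Pi\big[Q_{p+1}+Q_{p+2}+\ell\,(Q_{p+1}-\Pi Q_{p+1})\big]+o(\|H\|^{p+2-r}). \tag{4.1}
$$

*Proof.* First let $H$ be diagonal, and choose $\theta_l=\|H\|/h_l$. For $g(u)=G(Hu)$ and $E\in\mathcal P_p$,

$$
\|g\|_\theta=\sum_{\beta\le k}\frac{\|H\|^{|\beta|}}{\beta!}\sup_{HB}|D^\beta G|,\qquad |L_{H,k}E|\le k!\,\|H\|^{-r}\|E\|_\theta. \tag{4.2}
$$

No ratio of bandwidths appears on the right of either formula.

Let $g$ be $m(x+H\cdot)$ minus its Taylor polynomial of degree $p$, so that $\mathrm{Bias}_k=L_{H,k}\Pi_wg$. In part 1, (4.2) gives

$$
\|g\|_\theta=O(\|H\|^{p+1}),\qquad\|g-Q_{p+1}\|_\theta=o(\|H\|^{p+1}),\qquad\|w\|_\theta=o(1).
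$$

In part 2, it also gives

$$
\|g-Q_{p+1}-Q_{p+2}\|_\theta=o(\|H\|^{p+2}),\qquad\|w\|_\theta=O(\|H\|),\qquad\|w-\ell\|_\theta=o(\|H\|).
$$

Both claims now follow from Lemma 3 and the inequality in (4.2).

For $K=K_\gamma$, write $H=RDR'$ with $R,R'$ orthogonal and $D\in\mathcal D$. By spherical symmetry, replacing $H$ by $RD$ changes neither side of the expansions. Apply the diagonal case to $m(x+R\,\cdot)$ and $f(x+R\,\cdot)$, for all derivatives of order $r$. The Taylor remainders are uniform in $R$, so we may rotate back. ∎

For product kernels, the explicit terms in (4.1) are those of Gu et al. (2015, Eq. (3.33)). The remainder improves from $o(\|H\|^{p+2}/h^k)$ to $o(\|H\|^{p+2-r})$.

For beta kernels, the terms can be evaluated without inverting a moment matrix. Write $(a)_j=a(a+1)\cdots(a+j-1)$, let $e_l$ be the $l$th unit vector, and set

$$
\lambda=\gamma+\frac d2,\quad j=\Big\lfloor\frac{p-r}2\Big\rfloor+1,\quad c_{r,j}=\frac{(-1)^{j+1}}{4^jj!\,(\lambda+r+j)_j},\quad \Delta_H=\nabla^\top HH^\top\nabla .
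$$

**Corollary 1.** *Let $K=K_\gamma$ and $H\in\mathcal G$. Assume the conditions of Theorem 3(1) if $p-r$ is odd, and those of Theorem 3(2) if $p-r$ is even. Then $\mathrm{Bias}_k=b_k(H)+o(\|H\|^{2j})$. For odd $p-r$,*

$$
b_k(H)=c_{r,j}\,\Delta_H^jD^km(x). \tag{4.3}
$$

*For even $p-r$,*

$$
b_k(H)=c_{r,j}\Big\{\Delta_H^jD^km+2j\,\psi^\top HH^\top\nabla\Delta_H^{j-1}D^km-\frac{j}{\lambda+r+j-1}\sum_{l:\,k_l>0}k_l\psi_l\,\Delta_H^jD^{k-e_l}m\Big\}(x). \tag{4.4}
$$

*If also $\|H\|^{2j}=O(v_{n,k})$, then* $\{\hat m_k-D^km(x)-b_k(H)\}/v_{n,k}\xrightarrow{d}N(0,1)$.

*Proof.* For a homogeneous polynomial $Q$ of degree $\nu\ge2$, let $V(Q)$ be $Q$ minus its projection on $\mathcal P_{\nu-1}$. By Theorem 1, $V(u_1^\nu)$ depends only on $u_1$. It is therefore the monic orthogonal polynomial for the marginal density, which is proportional to $(1-t^2)^{\lambda-1/2}$. The explicit form of the Gegenbauer polynomials (Szegő, 1975, Section 4.7) gives, for $Q=u_1^\nu$,

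$$
V(Q)=\sum_{0\le i\le\nu/2}\frac{(-1)^i\Delta^iQ}{4^ii!\,(\lambda+\nu-i)_i}, \tag{4.5}
$$

where $\Delta$ is the Laplacian. Powers of linear forms span the homogeneous polynomials, so (4.5) holds for all $Q$ by rotation and linearity.

Only the homogeneous part of degree $r$ contributes to $L_{H,k}$. In both cases $\Pi Q_{r+2j}=Q_{r+2j}-V(Q_{r+2j})$, using parity when $r+2j=p+2$. Its part of degree $r$ is $c_{r,j}\Delta^jQ_{r+2j}$. Under $z=Hu$, $\Delta$ becomes $\Delta_H$. This gives (4.3) and the first term of (4.4).

Now let $p-r$ be even and $Q=Q_{p+1}$. By parity, $\Pi Q$ has no part of degree $r$, and $\ell V(Q)-V(\ell Q)\in\mathcal P_p$. Hence $\Pi\{\ell V(Q)\}=\ell V(Q)-V(\ell Q)$. Put $a=H^\top\psi$, and use

$$
\Delta^j(\ell Q)=\ell\Delta^jQ+2j\,\partial_a\Delta^{j-1}Q,\qquad\frac{(\lambda+r+j)_j}{(\lambda+r+j-1)_j}=1+\frac j{\lambda+r+j-1}.
$$

By (4.5), the part of degree $r$ of $\ell V(Q)-V(\ell Q)$ is

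$$
c_{r,j}\Big\{2j\,\partial_a\Delta^{j-1}Q-\frac j{\lambda+r+j-1}\,\ell\,\Delta^jQ\Big\}.
$$

Applying $L_{H,k}$ gives the other two terms of (4.4). The last claim follows from Lemma 1. ∎

### 4.2. The Bias: When the Design Is Rough

Formula (4.3) does not contain $f$, and for comparable bandwidths continuity of $f$ would suffice. For windows of arbitrary shape, the $r$ derivatives assumed in Theorem 3 are needed.

**Theorem 4.** *Let $K$ be degree preserving, $1\le r\le p$, $k=re_1$ and $\tau_0<r$. There exist $\tau\in(\tau_0,r)$, a density $f$ that is positive and of Hölder class $C^\tau$ near $x$, a polynomial $m$, and $H_n\in\mathcal D$ satisfying Assumption 1(c), such that $v_{n,k}\to0$ and $|\hat m_k|\xrightarrow{p}\infty$.*

*Proof.* After a reflection, we may assume that $K$ gives mass to $\{u_1>0\}$. Let $V=u_2^{p+1}-\Pi u_2^{p+1}$ and $q=q_{I,k}$. Both are nonzero polynomials. For multi-indices $\beta$ with $\beta_1=0$, put

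$$
J_\beta(\tau)=\int(u_1)_+^\tau u^\beta\,VqK\,du .
$$

These functions are analytic in $\tau>0$. If all of them vanished identically, all moments of the compactly supported function $(u_1)_+VqK$ would vanish, which is impossible. So there are $\beta$ and $\tau\in(\max(\tau_0,r-1),r)$ with $J_\beta(\tau)\ne0$.

Take $m(x+z)=z_2^{p+1}$, and take $f(x+z)=f(x)\{1+(z_1)_+^\tau z^\beta\}$ near $z=0$. Then $w=\epsilon(u_1)_+^\tau u^\beta$ with $\epsilon=h_1^\tau h^\beta$. Since $D^k\Pi u_2^{p+1}=0$, the last bound of Lemma 3, in the supremum norm, gives

$$
\mathrm{Bias}_k=h_1^{-r}h_2^{p+1}\{\epsilon J_\beta(\tau)+O(\epsilon^2)\}.
$$

This diverges if $h_2=\dots=h_d=t\to0$ and $h_1=t^M$, where $M(r-\tau)>p+1+|\beta|$. Take $t=n^{-\delta}$ with $\delta$ small, and apply Lemma 1. ∎

### 4.3. The Optimal Rate: When the Regression Function Is Additive

Instability can matter even when the bandwidth is chosen optimally. Let $k=2e_1$. Let $\mathcal A$ consist of the functions $m(x+z)=\sum_lm_l(z_l)$ with $m_l\in C^{p+1}(\mathbb R)$ and $|m_l^{(p+1)}|\le1$. Define

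$$
\mathcal R_n=\inf_{H\in\mathcal G,\ \|H\|\le h_0}\ \sup_{m\in\mathcal A}\big(\mathrm{Bias}_k^2+v_{n,k}^2\big).
$$

This is the best worst-case asymptotic mean squared error, formed from the bias and variance in Lemma 1.

**Theorem 5.** *Let Assumption 1(a) and (b) hold. Let $p\ge2$, let $f\in C^2$ near $x$, and let $K$ be a regular spherical kernel. Fix a sufficiently small $h_0>0$.*

1. *If $K$ is not a beta kernel, then $\mathcal R_n\asymp n^{-2(p-1)/(2p+2+d)}$.*
2. *If $K$ is a beta kernel, then*
$$
\mathcal R_n=O\big(n^{-2(p-1)/(2p+2+d_*)}\big),\qquad d_*=1+(d-1)\frac{p-1}{p+1}<d .
$$
*If $f$ is constant near $x$, this holds with $d_*=1$.*

The proof is in the Appendix. For a local quadratic fit with ten regressors, the tricube kernel gives the order $n^{-1/8}$. The Epanechnikov kernel gives $O(n^{-1/5})$, and $O(n^{-2/7})$ under a locally uniform design.

## 5. CONCLUDING REMARKS

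Once the window may have any shape, the choice of kernel affects consistency and rates of convergence. Within the class considered, beta kernels are the only mean-zero kernels that can be used safely with every full bandwidth matrix for all derivatives of a fit of order $p\ge2$. For them, Corollary 1 gives the leading bias needed for plug-in selection.

We have treated interior points and nonrandom bandwidths. The Gaussian kernel is excluded by the compact support assumption, although it satisfies condition 3 of Theorem 1. We have not classified the nonelliptical kernels that are stable for a single order $r<p$. We also do not claim that the upper bound in Theorem 5(2) is sharp.

## 6. APPENDIX: PROOFS OF THEOREMS 1, 2 AND 5

### 6.1. Proof of Theorem 1

The two forms of statement 2 are equivalent by Lemma 2. Clearly 2 implies 1.

*Statement 3 implies 2.* Successive division by the monic polynomials $\pi_p,\dots,\pi_0$ gives

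$$
\mathcal P_p=\bigoplus_{i=0}^p\{c(y)\pi_i:\deg c\le p-i\},
$$

and the sum is orthogonal. The monomial $u^\alpha$ is orthogonal to the summands with $i>\alpha_l$. Hence $\Pi u^\alpha$ has degree at most $\alpha_l$ in $u_l$, for every $l$.

*Statement 1 implies 3.* For $|k|=p$, define $q_k\in\mathcal P_p$ by $\int q_ku^\alpha K=1\{\alpha=k\}$ for $|\alpha|\le p$. Then $\int q_ku^\alpha K=D^k\Pi u^\alpha(0)/k!$ for all $\alpha$.

Write $k=(i,\eta)$, where $i=k_l$ and $|\eta|=\nu=p-i$. By (3.2), $\int q_kt^{i'}y^\beta K=0$ for all $i'<i$ and all $\beta$. By the Weierstrass theorem, for almost every $y$,

$$
\int q_k(t,y)\,t^{i'}K(t,y)\,dt=0,\qquad i'<i. \tag{6.1}
$$

We use downward induction on $i$, starting at $i=p$. Suppose that $\pi_{i+1},\dots,\pi_p$ are polynomials of the required degrees. Division gives

$$
q_{(i,\eta)}=\sum_{i'>i}c_{i'}(y)\pi_{i'}+\rho_\eta,
$$

where $\rho_\eta\in\mathcal P_p$ has degree at most $i$ in $t$. Its coefficient of $t^i$ is a polynomial $g_\eta(y)$ of degree at most $\nu$. By (6.1),

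$$
\rho_\eta(t,y)=g_\eta(y)\,\pi_i(t;y)\quad\text{for almost every }y\in\Omega. \tag{6.2}
$$

Put $\omega(y)=\int\pi_i^2K\,dt$ on $\Omega$, and zero elsewhere. It is positive on $\Omega$. For $|\beta|\le\nu$,

$$
\int g_\eta y^\beta\omega\,dy=\int q_{(i,\eta)}t^iy^\beta K\,du=1\{\beta=\eta\}.
$$

Thus the $g_\eta$ are linearly independent and are $\omega$-orthogonal to all polynomials of degree less than $\nu$. Their homogeneous parts of degree $\nu$ are therefore linearly independent, and so form a basis of the homogeneous polynomials of that degree.

It suffices to find a linear combination $\rho=g\pi_i$ of the identities (6.2) such that $\deg g=\nu$ and $g$ divides $\rho$. Then $\pi_i=\rho/g$ has total degree at most $p-\nu=i$. This is immediate if $\nu=0$, so let $\nu\ge1$.

If $d\ge3$, choose combinations $\rho=g\pi_i$ and $\tilde\rho=\tilde g\pi_i$ in which $g$ and $\tilde g$ have leading parts $y_1^\nu$ and $y_2^\nu$. Then $g$ and $\tilde g$ are coprime. The equation $\tilde g\rho=g\tilde\rho$ holds on a set of positive measure, hence identically. So $g$ divides $\rho$.

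If $d=2$, there is a single $g=g_\eta$, the orthogonal polynomial of degree $\nu$ for $\omega$. The support of $\omega$ is the projection of the support of $K$, so it is an interval. Hence $g$ has $\nu$ simple zeros in that interval (Szegő, 1975, Theorem 3.3.1), and every neighborhood of each zero meets $\Omega$ in positive measure.

The zeros of $\pi_i(\cdot;y)$ lie in a fixed bounded interval, so its coefficients are bounded on $\Omega$. By (6.2), every coefficient of $\rho_\eta$, viewed as a polynomial in $t$, vanishes at every zero of $g$. Again $g$ divides $\rho_\eta$. ∎

### 6.2. Proof of Theorem 2

**Lemma 4.** *Let $K(u)=\kappa(|u|^2)$ satisfy Assumption 1(b), with support of outer radius one. Let $2\le r\le p$, and suppose that $r=p$ or that $K$ is regular. Suppose that there are constants $c_\nu$ such that*

$$
\partial_a^r\Pi[(b\cdot u)^\nu](0)=c_\nu(a\cdot b)^r \tag{6.3}
$$

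*for all $\nu\ge0$, all $a$, and all unit vectors $b$. Then $K$ is a beta kernel.*

*Proof.* Let $q(\cdot,a)\in\mathcal P_p$ represent $P\mapsto\partial_a^rP(0)$. It is a polynomial in $(u,a)$, homogeneous of degree $r$ in $a$, and invariant under simultaneous orthogonal transformations of $u$ and $a$. Such an invariant is a polynomial in $s=|u|^2$, $a\cdot u$ and $a\cdot a$ (Weyl, 1939). These three are algebraically independent for $d\ge2$, so

$$
q(u,a)=\sum_{i\le r/2}A_i(s)(a\cdot u)^{r-2i}(a\cdot a)^i,\qquad\deg A_i\le N+i,\qquad N=\Big\lfloor\frac{p-r}2\Big\rfloor .
$$

Put $T=qK$ and $F_i=A_i\kappa$.

*Step 1: a differential equation.* Differentiating (6.3) in $a$ shows that, for $\phi=(b\cdot u)^{\nu+1}$,

$$
\int\big(\partial_{a_2}T\,\partial_{u_1}\phi-\partial_{a_1}T\,\partial_{u_2}\phi\big)\,du=0 .
$$

These $\phi$ and the constants span all polynomials, which are dense in $C^1(B)$. Thus $(\partial_{u_1}\partial_{a_2}-\partial_{u_2}\partial_{a_1})T=0$ as a distribution in $u$.

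This identity is polynomial in $a$, so it holds at the complex vector $a=(1,\mathrm i,0,\dots,0)$. There $a\cdot a=0$ and $a\cdot u=\zeta:=u_1+\mathrm iu_2$, so that

$$
\partial_{a_l}T=rF_0\zeta^{r-1}u_l+2a_lF_1\zeta^{r-2}.
$$

On $\{\zeta\ne0\}$ the identity becomes $\mathrm i\zeta^{r-1}\{4F_1'-r(r-1)F_0\}(s)=0$. Hence $F_1'=c_0F_0$ on $(0,\infty)$, where $c_0=r(r-1)/4$. Since $F_1=0$ for $s>1$,

$$
\kappa(s)A_1(s)=-c_0\int_s^1\kappa A_0\quad\text{for almost every }s\in(0,1). \tag{6.4}
$$

*Step 2: zeros of $A_1$.* At the same $a$ we have $q=A_0\zeta^r$. Apply the representing property to $\bar\zeta^rs^i\in\mathcal P_p$, for $0\le i\le N$. In polar coordinates, it shows that $\int_0^1\kappa A_0s^{r+i+d/2-1}ds$ is nonzero for $i=0$ and zero for $1\le i\le N$.

By (6.4) and Fubini's theorem, the same is true of $\int_0^1\kappa A_1s^{r+i+d/2-2}ds$. So $A_1$ is a nonzero polynomial, orthogonal to all polynomials of degree less than $N$ for the weight $\kappa(s)s^{r+d/2-1}$. It therefore has $N$ distinct zeros $s_1,\dots,s_N$ in $(0,1)$.

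If $r=p$, then $N=0$ and $A_0$ is a nonzero constant. The right side of (6.4) is then continuous and has no zero in $(0,1)$. Since $\kappa$ is bounded, $A_1$ has no zero there either, and $K$ is regular. So in all cases we may take $\kappa$ continuous and positive on $(0,1)$.

*Step 3: solving the equation.* Away from the zeros of $A_1$, (6.4) gives $(\log\kappa)'=W/A_1$, where $W=c_0A_0-A_1'$ has degree at most $N$. Since $\log\kappa$ is continuous, $W/A_1$ has no pole in $(0,1)$. Thus $W$ vanishes at $s_1,\dots,s_N$, and

$$
(\log\kappa)'=\frac c{\Lambda},\qquad\Lambda(s)=\frac{A_1(s)}{\prod_i(s-s_i)},\qquad\deg\Lambda\le1,
$$

for some constant $c$. If $\Lambda(1)\ne0$, then $\kappa A_1$ has a nonzero limit as $s\uparrow1$, contradicting (6.4). So $\Lambda$ is a multiple of $1-s$, and $\kappa$ is a multiple of $(1-s)^\gamma$. Boundedness gives $\gamma\ge0$. ∎

*Proof of Theorem 2.* Let $K$ be $p$-stable over $\mathcal S$. Apply Lemma 2 and statement 3 of Theorem 1, with $i=1$, in every rotated coordinate system. For each $a\neq0$ we obtain an affine function $\pi$, with $\partial_a\pi=1$, that is orthogonal in $L^2(K)$ to all functions constant in direction $a$.

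This property survives linear changes of variables, so we may change variables to make $\int uu^\top K=I$. Orthogonality to $1$, and to $b\cdot u$ for $b\perp a$, then forces $\pi$ to be a multiple of $a\cdot u$. Orthogonality to $e^{\mathrm i\xi\cdot u}$ gives $a\cdot\nabla\widehat K(\xi)=0$ whenever $a\perp\xi$, where $\widehat K$ is the Fourier transform. Thus $\widehat K$ is constant on spheres, and the original kernel is elliptical.

Next let $K$ be any elliptical kernel, and write $K(u)\propto K^*(M^{-1}u)$ with $K^*$ spherical. The fit with $(K,H)$ is the fit with $(K^*,HM)$, and it depends on $H$ only through $HMM^\top H^\top$. For every $H_0\in\mathcal S$, the equation $HMM^\top H=H_0^2$ has a solution $H\in\mathcal S$, and $\|HM\|=\|H_0\|$. By Lemma 2, the following are therefore equivalent: $K$ is $r$-stable over $\mathcal S$; $K$ is $r$-stable over $\mathcal G$; $K^*$ satisfies (3.2).

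Every spherical kernel has $\pi_1=t$, so it is degree preserving when $p=1$. This completes part 1. The kernels $K_\gamma$ are degree preserving for every $p$, which gives sufficiency in parts 2 and 3.

For necessity, (3.2) implies that $D^k\Pi u_1^\nu(0)=0$ for $|k|=r$ unless $k=re_1$. This is (6.3) for $b=e_1$, and it extends to all unit $b$ by rotation. Lemma 4 applied to $K^*$ completes the proof. ∎

### 6.3. Proof of Theorem 5

*Part 1.* The choice $H=hI$ gives a worst-case bias $O(h^{p-1})$, by Lemma 3 in the supremum norm. Its variance has order $(nh^{d+4})^{-1}$. Optimizing over $h$ proves the upper bound.

For the lower bound, let $\chi\in C_c^\infty(\mathbb R)$, $|b|=1$ and $g(u)=\chi(b\cdot u)$. The Hessian of $\Pi g$ at $0$ is invariant under the orthogonal maps that fix $b$. Hence

$$
\partial_a^2\Pi g(0)=(a\cdot b)^2\Lambda_1(\chi)+\{|a|^2-(a\cdot b)^2\}\Lambda_2(\chi),
$$

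where $\Lambda_1$ and $\Lambda_2$ do not depend on $b$. Each is an integral of $\chi$ against a bounded, compactly supported function.

If $\Lambda_2=0$, then (6.3) holds with $r=2$, and $K$ is a beta kernel by Lemma 4. So $\Lambda_2\neq0$. The functional $\chi\mapsto\Lambda_1(\chi)-\chi''(0)$ is not an integral against a function, so it is linearly independent of $\Lambda_2$. Fix $\chi$ at which both functionals equal one. Then

$$
\partial_a^2(\Pi g-g)(0)=|a|^2\quad\text{for all }a\text{ and all unit }b .
$$

By Lemma 3 in the supremum norm, $\partial_a^2(\Pi_wg-g)(0)\ge|a|^2/2$ for all $\|H\|\le h_0$, provided $h_0$ is small.

Given $H$, put $a=H^{-1}e_1$. Then $L_{H,k}P=\partial_a^2P(0)$ and $|a|\ge1/\|H\|$. Choose $l$ with $\rho=|H^\top e_l|\ge\|H\|/\sqrt d$, and let

$$
m(x+z)=c\rho^{p+1}\chi(z_l/\rho),\qquad c=1/\sup|\chi^{(p+1)}| .
$$

This function belongs to $\mathcal A$, and $m(x+Hu)=c\rho^{p+1}g(u)$ with $b=H^\top e_l/\rho$. Therefore, for constants $c',c''>0$,

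$$
\mathrm{Bias}_k\ge\tfrac12c\rho^{p+1}|a|^2\ge c'\|H\|^{p-1},\qquad v_{n,k}^2\ge\frac{c''|a|^4}{n|\det H|}\ge\frac{c''}{n\|H\|^{d+4}} .
$$

Minimizing over $\|H\|$ gives the lower bound.

*Part 2.* Take $H=\mathrm{diag}(h_1,h,\dots,h)$ with $h_1\le h\le h_0$. Let $g_l(u)$ be the remainder of the degree-$p$ Taylor expansion of $m_l$ at $0$, evaluated at $(Hu)_l$. Then

$$
\mathrm{Bias}_k=h_1^{-2}\sum_lD^k\Pi_wg_l(0).
$$

Since $k=2e_1$, the norm in Lemma 3 involves only $\theta_1$. We choose it separately for each term.

For $l=1$, take $\theta_1=1$. Then $\|w\|_\theta=O(h)$ and $\|g_1\|_\theta=O(h_1^{p+1})$, so this term is $O(h_1^{p-1})$.

For $l\ge2$, take $\theta_1=\delta/h_1$ with $\delta\in(0,1)$ fixed. Then $\|w\|_\theta\le C'(h+\delta)$, which is at most $1/(2C)$ for small $h_0$ and $\delta$. Since $g_l$ does not depend on $u_1$, we have $\|g_l\|_\theta=O(h^{p+1})$. The term is thus bounded by $2\delta^{-2}\|\Pi_wg_l\|_\theta=O(h^{p+1})$.

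It follows that, uniformly over $\mathcal A$,

$$
\mathrm{Bias}_k^2+v_{n,k}^2=O\Big(h_1^{2p-2}+h^{2p+2}+\frac1{nh_1^5h^{d-1}}\Big).
$$

Choose $h=h_1^{(p-1)/(p+1)}$ and $h_1=n^{-1/(2p+2+d_*)}$ to obtain the stated rate. If $f$ is constant near $x$, the terms with $l\ge2$ vanish by Theorem 1. We may then take $h=h_0$ and $h_1=n^{-1/(2p+3)}$. ∎
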